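\documentclass{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\udimB}{\overline{\dim}_{\mathrm B}}
\newcommand{\ldimB}{\underline{\dim}_{\mathrm B}}
\newcommand{\udimMB}{\overline{\dim}_{\mathrm{MB}}}
\newcommand{\ldimMB}{\underline{\dim}_{\mathrm{MB}}}

\begin{document}
\title{Adaptive Completion of Matrices with Low Description Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riegler, Koliander, Stotz, and B\"olcskei showed that $k>s$ rank-1 measurements
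almost surely determine a random matrix from a set of dimension $s$. Their
guarantee for \emph{every} matrix in the set can require $k>2s$. We prove that
the factor $2$ disappears when each measurement may depend on the earlier
outcomes. Every matrix in an arbitrary set of lower modified Minkowski dimension
$s$ can be recovered from $k>s+7$ adaptive rank-1 measurements. For sets of
packing dimension $s$, these can be picked from almost any fixed list whose
length is large enough in terms of $k$ and $s$. For sets of upper Minkowski
dimension $s$, recovery with a $\beta$-H\"older error bound under adversarial
noise is possible from $k>s/(1-\beta)+7$ measurements, in place of
$k>2s/(1-\beta)$. These thresholds are optimal up to the additive constant, even
for measurement matrices of arbitrary rank. Without adaptivity the factor $2$
is unavoidable.
\end{abstract}

\section{Introduction}

Let $\U\subseteq\R^{m\times n}$ be a known set. We ask how many rank-1
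measurements
\[
y_j=a_j^\top Xb_j,\qquad j=1,\dots,k,
\]
are needed to determine every $X\in\U$, if nothing is assumed about $\U$ except
a bound on its dimension.

Riegler et al.\ \cite[Theorem 2.1]{RKSB} proved that Lebesgue almost all (a.a.)
measurement vectors determine every $X\in\U$ if $k>\dim_{\mathrm H}(\U-\U)$, and
determine a random matrix in $\U$ with probability 1 if $k>\dim_{\mathrm H}(\U)$.
For $\beta$-H\"older recovery, their thresholds are $\udimB(\U-\U)/(1-\beta)$ in
the deterministic case and $\udimB(\U)/(1-\beta)$ if a small error probability is
allowed \cite[Theorem 2.2]{RKSB}. For a set of Minkowski dimension $s$, the
deterministic guarantee therefore costs up to twice as much as the
probabilistic one.

The same gap occurs for general measurement matrices. The embedding theorems in
\cite{SYC,HK,RS} assume $k>2s$. The results that work with about $s$ measurements
\cite{ABDKR,BGS20}, including the later refinements \cite{BGS23,Ta}, discard an
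exceptional set of signals.

For an algebraic variety of dimension $s$, Gesmundo, Grosdos, and Uschmajew
\cite{GGU} showed that $s+1$ generic rank-1 measurements identify a given point.
Their proof lowers the dimension by one with each measurement. If each
measurement is chosen after the previous outcomes are known, this argument
recovers every point of the variety. It is the closest antecedent of our results
that we know of. It relies on the fact that a generic functional lowers the
dimension of \emph{all} its level sets on a variety, whereas the classical
slicing inequalities for general sets control only almost all level sets.

Adaptive measurements have also been studied for sparse vectors \cite{IPW,ACD}
and for nonlinear functionals \cite{KNU}. For linear measurements on convex
symmetric sets, adaptivity improves the worst-case error by at most a constant
factor \cite{No}.

\emph{Contributions.}
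We show that adaptivity brings both deterministic thresholds of \cite{RKSB} down
from $2s$ and $2s/(1-\beta)$ to $s+7$ and $s/(1-\beta)+7$. No algebraic structure,
rectifiability, or measurability of $\U$ is assumed, no matrix is discarded, and
the constant $7$ does not depend on $m$, $n$, or $s$. To our knowledge, no bound
of the form $(1+o(1))s$ was known for general sets, even with measurement
matrices of arbitrary rank. We also show that adaptivity is necessary for this
gain, and that for exact recovery the best additive constant lies in $[1/2,7]$.
We do not determine this constant. As in \cite{RKSB}, computational cost is not
considered.

\emph{Organization of the paper.}
Section~\ref{s:main} states the results and Section~\ref{s:ex} gives examples.
Sections~\ref{s:t1}--\ref{s:slice} contain the proofs of the recovery statements.
The converse statements are proved in the appendix.

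\emph{Notation.}
We assume $m,n\ge2$. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm,
$B(X,r)$ is a closed ball, and $\sigma_1(W)\ge\sigma_2(W)\ge\dots$ are the singular
values of $W$. For $r>0$, put
\[
V_r(W)=\prod_i\min\{1,r/\sigma_i(W)\},\qquad\text{with } r/0=\infty .
\]
For a pair $\theta=(a,b)$, write $\theta(X)=a^\top Xb$. Let
$\Theta_m=\{1\}\times[0,1)^{m-1}$ and $\Theta=\Theta_m\times\Theta_n$, and let
$\lambda$ be the uniform probability measure on $\Theta_m$, $\Theta_n$, or
$\Theta$. Note that $|\theta(X)|\le\sqrt{mn}\,\|X\|$ for $\theta\in\Theta$. A
\emph{box of order $(i,j)$} is a product $Q=Q'\times Q''\subseteq\Theta$ of
half-open dyadic cubes with side lengths $2^{-i}$ and $2^{-j}$.

Hausdorff dimension is $\dim_{\mathrm H}$, and $\ldimB,\udimB$ are the lower and
upper Minkowski dimensions. The modified dimensions $\ldimMB(\U)$ and
$\udimMB(\U)$ are the infima of $\sup_i\ldimB(\U_i)$ and $\sup_i\udimB(\U_i)$ over
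countable covers of $\U$ by bounded sets $\U_i$. The second equals the packing
dimension \cite{Fa}. Constants implicit in $\lesssim$, $\gtrsim$, and $O(\cdot)$
depend only on $m,n$ and the fixed parameters $k,s,\eps,c$.

\section{Main Results}\label{s:main}

\begin{definition}
An adaptive scheme of length $k$ consists of a decoder
$g\colon\R^k\to\R^{m\times n}$ and, for $j=1,\dots,k$, a rule that assigns a pair
$\theta_j\in\R^m\times\R^n$ to each $(y_1,\dots,y_{j-1})\in\R^{j-1}$. For
$y\in\R^k$ and the pairs it determines, put
\[
e(X,y)=\max_{j\le k}|y_j-\theta_j(X)|.
\]
The scheme recovers $\U$ if $g(y)=X$ whenever $X\in\U$ and $e(X,y)=0$.
\end{definition}

Schemes are thus deterministic, and no regularity of the rules is required. Our
first result concerns exact recovery.

\begin{theorem}\label{t1}
Let $\U\subseteq\R^{m\times n}$ be nonempty.
\begin{enumerate}
\item If $k>\ldimMB(\U)+7$, then some adaptive scheme of length $k$ recovers $\U$.
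\item Suppose that $\udimMB(\U)<s<k-7$. There is an integer $K$, depending only on
$k$ and $s$, such that for Lebesgue a.a.\ lists of $K$ pairs in $\R^m\times\R^n$,
some adaptive scheme of length $k$ recovers $\U$ using only pairs from the list.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{s:t1}.\end{proof}

In the second part, the measurement vectors are generic and fixed in advance, as
in \cite{RKSB}. Only the decision which $k$ outcomes to read is adaptive. The
threshold $\dim_{\mathrm H}(\U-\U)$ of \cite{RKSB} remains available, and it can
be the smaller one if $\U$ has dimension below $7$ or is nearly additively closed.
On the other hand, Proposition~\ref{p:conv} gives a compact set that needs $mn$
nonadaptive measurements, while $8$ adaptive ones suffice.

Our second result allows noise, which also enters the choice of the later
measurements.

\begin{theorem}\label{t2}
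Let $\U\subseteq\R^{m\times n}$ be nonempty and bounded, let $\beta\in(0,1)$, and
suppose that
\[
k>\frac{\udimB(\U)}{1-\beta}+7 .
\]
Then there are an adaptive scheme of length $k$ and a constant $C$ such that
\begin{equation}\label{robust}
\|g(y)-X\|\le C\,e(X,y)^\beta\qquad\text{for all $X\in\U$ and $y\in\R^k$.}
\end{equation}
\end{theorem}
\begin{proof}See Section~\ref{s:t2}.\end{proof}

The scheme does not need to know the noise level. For nonadaptive measurements, a
decoder satisfying \eqref{robust} exists exactly when the measurement map has a
$\beta$-H\"older inverse on the image of $\U$. So \eqref{robust} is the adaptive
form of the guarantee in \cite[Theorem 2.2, Item i)]{RKSB}.

Both theorems follow from a statement about finite sets. A
\emph{$(\theta,\Delta)$-slice} of a finite set $S\subseteq\R^{m\times n}$ is a
subset of $S$ on which the values of $\theta$ differ by at most $\Delta$. The set
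of $\theta\in\Theta$ for which a given subset is a slice is relatively closed.
Hence the sets of measurements in the next two propositions are Borel.

\begin{proposition}\label{p:game}
Let $0<s<k-7$. There are $\gamma>0$ and $N\in\mathbb N$, depending only on $k$ and
$s$, and $\Delta_0=\Delta_0(k,s,m,n)\in(0,1)$ with the following property. For
every $\Delta\in(0,\Delta_0]$ there are families $\mathscr R_0,\dots,\mathscr R_k$
of finite subsets of $\R^{m\times n}$, each containing $\emptyset$, such that:
\begin{enumerate}
\item $\mathscr R_0$ contains all sets with at most $\Delta^{-s}$ elements.
\item For $1\le j\le k$ and $S\in\mathscr R_{j-1}$, the set
\[
G_j(S)=\{\theta\in\Theta:\text{every $(\theta,\Delta)$-slice of $S$ belongs to }
\mathscr R_j\}
\]
has measure at least $1-\Delta^\gamma$.
\item Each member of $\mathscr R_{k-1}$ is a union of at most $N$ sets of diameter
at most $\Delta^\gamma$. Each member of $\mathscr R_k$ has diameter at most
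$\Delta^\gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}See Section~\ref{s:game}.\end{proof}

The main ingredient is the following substitute for the dimension drop on
varieties. Given $\eps$ and $\Delta$, call a set a \emph{cluster} if, for some
$\rho\in[\Delta,\Delta^{\eps/2}]$, it can be covered by at most
$\Delta^{3\eps}\rho^{-6}$ balls of radius $2\rho$. A cluster thus looks at most
six-dimensional at some scale.

\begin{proposition}\label{p:slice}
Let $\eps\in(0,1/3)$, let $\Delta>0$ be sufficiently small in terms of $m,n,\eps$,
and let $S\subseteq\R^{m\times n}$ be finite. For all $\theta\in\Theta$ outside a
set of measure at most $\Delta^\eps$, every $(\theta,\Delta)$-slice of $S$ is the
union of a set with at most $\Delta^{1-3\eps}|S|$ elements and at most $6/\eps$
clusters.
\end{proposition}
\begin{proof}See Section~\ref{s:slice}.\end{proof}

The proof starts from the $L^2$ estimate for the Radon transform, a familiar tool
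for hyperplane incidences \cite{Ob,DOV}. For rank-1 measurements this estimate is
not enough, because the single condition $a^\top u=0$ makes a measurement vanish
on all matrices $uv^\top$. We localize away from this degeneracy, in the spirit of
the two-ends reduction \cite{Wo} and the broad--narrow argument \cite{BG}. We then
treat differences of low rank separately, an idea from the list decoding of
tensor codes \cite{GGR}, and reconstruct them by cross approximation \cite{GTZ}.

The following converse statements rest on variants of standard examples.

\begin{proposition}\label{p:conv}
Let $1\le k<mn$, and allow arbitrary linear functionals as measurements.
\begin{enumerate}
\item There are a compact set with $\udimB\le k/2$ and a compact set with
$\ldimMB=0$ on which no $k$ nonadaptive measurements are one-to-one.
\item There are a closed set with $\udimMB\le k-1/2$ and a Borel set with
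$\dim_{\mathrm H}=0$ that no adaptive scheme of length $k$ recovers.
\item For $0<s<k$, there is a compact set with $\udimB\le s$ on which no adaptive
scheme of length $k$ satisfies \eqref{robust} if $k<s/(1-\beta)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{s:conv}.\end{proof}

In particular, Hausdorff dimension cannot replace $\ldimMB$ in Theorem~\ref{t1}.

\section{Rectifiable Sets and Attractor Sets}\label{s:ex}

\begin{example}
An $s$-rectifiable set is a Lipschitz image of a compact subset of $\R^s$, so its
upper Minkowski dimension is at most $s$. By Theorem~\ref{t1}, every countable
union of such sets can be recovered from $s+8$ measurements. On a single such set,
Theorem~\ref{t2} applies for $k>s+7$ and all $\beta<1-s/(k-7)$. Without further
information on $\U-\U$, the corresponding values in \cite[Section 3]{RKSB} are
$2s+1$ and $\beta<1-2s/k$.
\end{example}

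\begin{example}
The attractor sets of recurrent iterated function systems in
\cite[Corollary 4.1]{RKSB} satisfy $\udimB(\U)\le nd$, where $d$ is the dimension
associated with the system. They can be recovered from $k>nd+7$ measurements, with
\eqref{robust} for all $\beta<1-nd/(k-7)$. The conditions in
\cite[Theorem 4.2]{RKSB} are $k>2nd$ and $\beta<1-2nd/k$.
\end{example}

\section{Proof of Theorem~\ref{t1}}\label{s:t1}

Call a finite set $S$ a $\Delta$-net for $\mathcal V$ if every point of
$\mathcal V$ is within $\Delta/(2\sqrt{mn})$ of $S$. Given
$\theta_1,\dots,\theta_j\in\Theta$ and outcomes $y_1,\dots,y_j$, call $X$
\emph{consistent} if $\theta_t(X)=y_t$ for $t\le j$, and put
\[
S^j=\{Z\in S:|\theta_t(Z)-y_t|\le\Delta/2\text{ for }t\le j\}.
\]
Then $S^j$ is a $(\theta_j,\Delta)$-slice of $S^{j-1}$ and a $\Delta$-net for the
consistent elements of $\mathcal V$. Below, $\mathscr R_j$ and $G_j$ always refer
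to the value of $\Delta$ of the net in question.

We first prove i). Choose $s$ with $\ldimMB(\U)<s<k-7$, and cover $\U$ by bounded
sets $\U_i$ with $\ldimB(\U_i)<s$. For all $i,l\in\mathbb N$, choose
$\Delta_{i,l}\le\min\{\Delta_0,2^{-l}\}$ and a $\Delta_{i,l}$-net $S_{i,l}$ for
$\U_i$ with at most $\Delta_{i,l}^{-s}$ elements. We maintain the property
\begin{equation}\label{inv}
\text{for every $i$, we have $S_{i,l}^j\in\mathscr R_j$ for all sufficiently large $l$.}
\end{equation}
It holds for $j=0$. Suppose it holds for $j-1$. Since
$\sum_l\Delta_{i,l}^\gamma<\infty$, Proposition~\ref{p:game} and the
Borel--Cantelli lemma show that almost every $\theta$ lies, for every $i$, in
$G_j(S_{i,l}^{j-1})$ for all large $l$. Take any such $\theta$ as $\theta_j$. Then
\eqref{inv} holds for $j$, whatever the outcome $y_j$ is.

After $k-1$ steps, the consistent elements of $\U_i$ are covered, for all large
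$l$, by $N$ sets of diameter at most $\Delta_{i,l}^\gamma+\Delta_{i,l}$. There are
therefore at most $N$ of them, and only countably many elements of $\U$ are
consistent. By Lemma~\ref{l:small} below, almost every $\theta_k$ takes distinct
values on these. This proves i).

For ii), finite stability of $\udimB$ gives an increasing cover of $\U$ by bounded
sets $\U_l$ with $\udimB(\U_l)<s$. Choose $\Delta_l\le\min\{\Delta_0,2^{-l}\}$ and
$\Delta_l$-nets $S_l$ for $\U_l$ with $|S_l|\le\Delta_l^{-s}$. Put
$L=\lceil(2sk+1)/\gamma\rceil$ and $K=kL$. Draw $K$ pairs independently and
uniformly from $\Theta$, and split them into $k$ groups of size $L$. The $j$-th
measurement will come from the $j$-th group.

Given $S_l^{j-1}$ and $\theta_j$, a nonempty $S_l^j$ is determined by the smallest
and largest value of $\theta_j$ on it. Hence, once the first $j-1$ groups are
fixed, all choices and outcomes together produce at most $(L\Delta_l^{-2s})^{j-1}$
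nonempty sets $S_l^{j-1}$. Consider the event that one of them belongs to
$\mathscr R_{j-1}$ while $G_j(S_l^{j-1})$ contains no member of the $j$-th group.
Its probability is at most
\[
(L\Delta_l^{-2s})^k\Delta_l^{\gamma L}\le L^k\,2^{-l}.
\]
Almost surely, there is an $l_0$ such that none of these events occurs for
$l\ge l_0$ and $j\le k$. Fix such a list.

We maintain an infinite set $I_j$ of indices $l\ge l_0$ with
$S_l^j\in\mathscr R_j$, starting from $I_0=\{l:l\ge l_0\}$. As the $j$-th group is
finite, one of its members lies in $G_j(S_l^{j-1})$ for infinitely many
$l\in I_{j-1}$. Take it as $\theta_j$, and let $I_j$ consist of these $l$. If
$X,X'\in\U$ are consistent after $k$ steps, then
$\|X-X'\|\le\Delta_l^\gamma+\Delta_l$ for all large $l\in I_k$, so $X=X'$.

This proves the claim for a.a.\ lists in $\Theta^K$. For $M\in\mathbb N$, take
invertible matrices $P_1,P_2$ that map $\Theta_m,\Theta_n$ onto
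$\{1\}\times[-M,M)^{m-1}$ and $\{1\}\times[-M,M)^{n-1}$. Applying the claim to
$P_1^\top\U P_2$ for every $M$ extends it to a.a.\ lists of vectors with first
coordinate $1$. Multiplying measurement vectors by nonzero scalars does not affect
recovery, and ii) follows.\qed

\section{Proof of Theorem~\ref{t2}}\label{s:t2}

Passing to the closure, we may assume that $\U$ is compact. Choose $s$ with
$\udimB(\U)/(1-\beta)<s<k-7$. Put $\delta_l=2^{-l}$ and
$\Delta_l=4\sqrt{mn}\,\delta_l^{1-\beta}$. Let $\mathcal N_l$ be a smallest set
such that every point of $\U$ is within $\delta_l$ of it. Fix $l_0$ so that
$\sum_{l\ge l_0}\Delta_l^\gamma<1$ and so that $\Delta_l\le\Delta_0$ and
$|\mathcal N_l|\le\Delta_l^{-s}$ for $l\ge l_0$. For arbitrary real outcomes, define
\[
S_l^j=\{\delta_l^{-\beta}Z:Z\in\mathcal N_l,\
|\theta_t(Z)-y_t|\le2\sqrt{mn}\,\delta_l\text{ for }t\le j\}.
\]
This is a $(\theta_j,\Delta_l)$-slice of $S_l^{j-1}$. By
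Proposition~\ref{p:game} and induction, we can choose
$\theta_j\in\bigcap_{l\ge l_0}G_j(S_l^{j-1})$ at each step, since this intersection
has positive measure. Then every $S_l^k$ with $l\ge l_0$ has diameter at most $1$.

Let $g(y)$ minimize $e(\cdot,y)$ over $\U$. Suppose that $X\in\U$ and
$e(X,y)\le\delta_l$ with $l\ge l_0$. Then also $e(g(y),y)\le\delta_l$, so the
points of $\mathcal N_l$ nearest to $X$ and $g(y)$ lie in $\delta_l^\beta S_l^k$.
Consequently,
\[
\|g(y)-X\|\le\delta_l^\beta+2\delta_l\le3\delta_l^\beta .
\]
This gives \eqref{robust} when $e(X,y)\le\delta_{l_0}$. In the remaining case,
\eqref{robust} holds because $\U$ is bounded.\qed

\section{Proof of Proposition~\ref{p:game}}\label{s:game}

The first $k_1$ measurements use Proposition~\ref{p:slice}. The next $k_2$ remove
distant pairs of points by the counting argument of \cite{SYC,HK}. The last one
separates the remaining pieces. Set
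\[
\eps=\frac{\min\{1,k-7-s\}}{3k},\quad \gamma=\frac{\eps}{20},\quad
N=1+\Big\lceil\frac{6k}{\eps}\Big\rceil,\quad
k_2=\min\{12,k-1\},\quad k_1=k-1-k_2 ,
\]
and put $\kappa=\Delta^{\eps/8}$. Throughout, $\Delta$ is sufficiently small.

Say that a finite set has \emph{type $t$} if there are $\rho\in[\Delta,\kappa^4]$
and a set $D$ of matrices of norm at least $\kappa$ such that
$|D|<(\kappa^3/\rho)^t$ and every difference $X-X'$ of two elements with
$\|X-X'\|>5\kappa$ is within $4\rho$ of an element of $D$. A set of type $0$ has
diameter at most $5\kappa$. Define the families as follows.
\begin{itemize}
\item For $0\le j\le k_1$, the members of $\mathscr R_j$ are the unions of a set
with at most $\Delta^{-s+j(1-3\eps)}$ elements and at most $6j/\eps$ finite
clusters.
\item For $k_1<j\le k-1$, they are the unions of at most $N$ sets of type $k-1-j$.
\item For $j=k$, they are the finite sets of diameter at most $\Delta^\gamma$.
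\end{itemize}
Items i) and iii) are immediate. For $j\le k_1$, item ii) follows by applying
Proposition~\ref{p:slice} to the first set in the union, since subsets of clusters
are clusters.

We next show that every member of $\mathscr R_{k_1}$ is a union of at most $N$
sets of type $k_2$. A set covered by $M$ balls of radius $2\rho$, with
$\rho\in[\Delta,\kappa^4]$, has type $t$ if $M^2<(\kappa^3/\rho)^t$: let $D$
consist of the differences of centers that have norm at least $\kappa$. Clusters
occur only if $k_1\ge1$, in which case $k_2=12$, and they satisfy
$M^2\le\kappa^{48}\rho^{-12}<(\kappa^3/\rho)^{12}$. For the set with at most
$\Delta^{-s+k_1(1-3\eps)}$ elements, take $\rho=\Delta$. The required inequality
follows from $2k_1+k_2\ge2(k-7)$, which gives
\[
2k_1(1-3\eps)+k_2(1-3\eps/8)>2(k-7)-6k\eps\ge2s .
\]

Now consider a set of type $t\ge1$. If $X,X'$ lie in one $(\theta,\Delta)$-slice
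and $X-X'$ is within $4\rho$ of $W\in D$, then $|\theta(W)|\le5\sqrt{mn}\,\rho$. By
Lemma~\ref{l:small}, each $W\in D$ satisfies this inequality with probability
$O((\rho/\kappa)\log(1/\Delta))\le\rho/\kappa^2$. By Markov's inequality, for
$\theta$ outside a set of measure at most $\kappa$, at most $(\rho/\kappa^3)|D|$
elements of $D$ satisfy it. For such $\theta$, every slice has type $t-1$. As
$N\kappa\le\Delta^\gamma$, item ii) follows for $k_1<j\le k-1$.

Finally, write $S\in\mathscr R_{k-1}$ as a union of at most $N$ nonempty sets of
diameter at most $5\kappa$, and pick a representative of each. If two points lie in
one slice, their representatives $Z,Z'$ satisfy
$|\theta(Z-Z')|\le11\sqrt{mn}\,\kappa$. By Lemma~\ref{l:small}, the probability
that this inequality holds for some representatives with $\|Z-Z'\|\ge\sqrt\kappa$
is $O(N^2\sqrt\kappa\log(1/\Delta))\le\Delta^\gamma$. For all other $\theta$, every
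slice has diameter at most $\sqrt\kappa+10\kappa\le\Delta^\gamma$.\qed

\medskip
The second part of the following lemma is a variant of \cite[Lemma 6.3]{RKSB}.

\begin{lemma}\label{l:small}
\begin{enumerate}
\item For every matrix $W$ with $n$ columns and every $r>0$, we have
$\lambda\{b\in\Theta_n:\|Wb\|\le r\}\lesssim V_r(W)$. The same holds with $m$ in
place of $n$.
\item For nonzero $W\in\R^{m\times n}$ and $0<t\le1/2$, we have
$\lambda\{\theta\in\Theta:|\theta(W)|\le t\|W\|\}\lesssim t\log(1/t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E$ be the set in i). The set $\{xb:1\le x\le2,\ b\in E\}\subseteq\R^n$ has
volume at least $\lambda(E)$. In a basis of right singular vectors of $W$, it lies
in a rectangle with half-sides $\min\{2\sqrt n,2r/\sigma_i(W)\}$. This proves i).
For ii), apply i) first to the row vector $(Wb)^\top$ and then to $W$. The measure
in question is at most a constant times
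\[
\int\min\Big\{1,\frac{t\|W\|}{\|Wb\|}\Big\}d\lambda(b)
=\int_0^1\lambda\Big\{b:\|Wb\|<\frac{t\|W\|}{x}\Big\}dx
\lesssim\int_0^1\min\Big\{1,\frac tx\Big\}dx\lesssim t\log\frac1t.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{p:slice}}\label{s:slice}

Call a Borel set $F\subseteq\Theta$ \emph{spread} if
\[
\lambda(F\cap Q)\le2^{(1-\eps)(i+j)}\lambda(Q)\lambda(F)
\quad\text{for all $i,j\ge0$ and all boxes $Q$ of order $(i,j)$.}
\]
We shall reduce the proposition to Lemma~\ref{l:list} below, which concerns
matrices that agree with a given function on a spread set.

Let $\Omega$ be the set of $\theta$ for which some slice has no decomposition of
the asserted form. Order the subsets of $S$. For $\theta\in\Omega$, let $S_\theta$
be the first such slice and put $y(\theta)=\min_{X\in S_\theta}\theta(X)$. Put
$y=0$ elsewhere. The function $y$ is Borel. For $X\in S$, let
\[
E_X=\{\theta\in\Theta:|\theta(X)-y(\theta)|\le\Delta\}.
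\]

For a box $Q$ of order $(i,j)$, put $r_Q=2^{i+j}\Delta$. For each $X\in S$, run the
following procedure, starting from $F=E_X$. As long as
$\lambda(F)>\Delta^{1-2\eps}$, select a box $Q$ that maximizes
\begin{equation}\label{score}
\frac{\lambda(F\cap Q)}{\lambda(Q)\,r_Q^{1-\eps}},
\end{equation}
and replace $F$ by $F\setminus Q$. The quotient exceeds $\Delta^{-\eps}$ for
$Q=\Theta$ and is less than $1$ if $r_Q>1$. So the maximum is attained among the
finitely many boxes with $r_Q\le1$. No box is selected twice. The procedure
therefore ends with a remainder $E_X^*$ of measure at most $\Delta^{1-2\eps}$.

Fix a box $Q=Q'\times Q''$ of order $(i,j)$ that is selected for at least one $X$.
If $(1,a_0)$ and $(1,b_0)$ are the lower corners of $Q'$ and $Q''$, put
\[
P_1=\begin{pmatrix}1&0\\a_0&2^{-i}I\end{pmatrix},\qquad
P_2=\begin{pmatrix}1&0\\b_0&2^{-j}I\end{pmatrix}.
\]
The map $(a,b)\mapsto(P_1a,P_2b)$ takes $\Theta$ onto $Q$, and boxes of order
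$(i',j')$ onto boxes of order $(i+i',j+j')$. Suppose $Q$ is selected for $X$ when
the current set is $F$. By maximality of \eqref{score}, the preimage of $F\cap Q$
is spread and has measure at least
\[
\Delta^{-\eps}r_Q^{1-\eps}\ge\eta:=\Delta^{-\eps}r_Q\ge\Delta .
\]
On this preimage, the matrix $\widetilde X=\Delta^{-1}P_1^\top XP_2$ satisfies
$|a^\top\widetilde Xb-\Delta^{-1}y(P_1a,P_2b)|\le1$.

Apply Lemma~\ref{l:list} to these matrices $\widetilde X$. The inverse of
$X\mapsto\widetilde X$ has Lipschitz constant at most $C_0r_Q$, with
$C_0=C_0(m,n)\ge1$. Transporting the measure from the lemma by this inverse gives a
probability measure $\mu_Q$ with the following property. If $Q$ is selected for
$X$, there is a radius $\rho=C_0r_QR\ge\Delta$ such that
\begin{equation}\label{muQ}
\mu_Q(B(X,\rho))\gtrsim\eta^\eps(\eta R)^6\gtrsim\Delta^{-5\eps}\rho^6 .
\end{equation}

Now fix $\theta\in\Omega$. We claim that
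$S'=\{X\in S_\theta:\theta\notin E_X^*\}$ is a union of at most $6/\eps$ clusters.
We may assume $S'\neq\emptyset$. Every $X\in S'$ has
$\theta\in E_X\setminus E_X^*$, so a box containing $\theta$ was selected for $X$.
Only $O(\log^2(1/\Delta))$ boxes with $r_Q\le1$ contain $\theta$. Let $\mu$ be the
average of the measures $\mu_Q$ over those that were selected. For small $\Delta$,
\eqref{muQ} gives every $X\in S'$ a radius $\rho\ge\Delta$ with
$\mu(B(X,\rho))\ge\Delta^{-4\eps}\rho^6$. Round $\rho$ up to an integer power of
$\Delta^{\eps/6}$. Then
\[
\mu(B(X,\rho))\ge\Delta^{-3\eps}\rho^6 .
\]
This forces $\rho\le\Delta^{\eps/2}$, so at most $6/\eps$ radii occur. Among the
matrices with a given radius $\rho$, take a maximal family whose balls $B(X,\rho)$
are disjoint. It has at most $\Delta^{3\eps}\rho^{-6}$ members, and the doubled
balls cover all matrices with this radius. The claim follows.

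By the choice of $S_\theta$, more than $\Delta^{1-3\eps}|S|$ matrices $X$ must
therefore satisfy $\theta\in E_X^*$. Integration over $\Omega$ yields
\[
\lambda(\Omega)\,\Delta^{1-3\eps}|S|\le\sum_{X\in S}\lambda(E_X^*)
\le\Delta^{1-2\eps}|S| ,
\]
and hence $\lambda(\Omega)\le\Delta^\eps$.\qed

\begin{lemma}\label{l:list}
Let $y\colon\Theta\to\R$ be Borel, let $\eta\in(0,1]$, and let
$\mathcal L\subseteq\R^{m\times n}$ be finite and nonempty. Suppose that each
$X\in\mathcal L$ satisfies $|\theta(X)-y(\theta)|\le1$ on a spread set $F_X$ of
measure at least $\eta$. Then there is a probability measure $\mu$ on
$\R^{m\times n}$ such that each $X\in\mathcal L$ has a radius $R\ge1$ with
\[
\mu(B(X,R))\gtrsim\eta^\eps(\eta R)^6 .
\]
\end{lemma}
\begin{proof}
Combine Lemmas~\ref{l:A} and~\ref{l:B} below, and note that
$\xi=c'\eta^{2+\eps/4}$ satisfies $(\xi/\log(2/\xi))^3\gtrsim\eta^{6+\eps}$.
\end{proof}

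The next lemma provides one random matrix $Z$ that, for every $X\in\mathcal L$,
predicts $Xb$ and $a^\top X$ with useful probability and at a common precision,
even when $a$ and $b$ must avoid prescribed hyperplanes.

\begin{lemma}\label{l:A}
There are $c,c'\in(0,1]$, depending only on $m,n,\eps$, such that the following
holds under the assumptions of Lemma~\ref{l:list}, with $\xi=c'\eta^{2+\eps/4}$.
There is a probability measure $\nu$ on $\mathcal L$ such that each
$X\in\mathcal L$ has a number $T\ge1$ satisfying
\begin{equation}\label{predict}
\begin{aligned}
\int\lambda\{b\in\Theta_n:|v^\top b|\ge c,\ \|(X-Z)b\|\le T\}\,d\nu(Z)&\ge\xi T^2,\\
\int\lambda\{a\in\Theta_m:|u^\top a|\ge c,\ \|a^\top(X-Z)\|\le T\}\,d\nu(Z)&\ge\xi T^2
\end{aligned}
\end{equation}
for all unit vectors $v\in\R^n$ and $u\in\R^m$.
\end{lemma}
\begin{proof}
\emph{Step 1: Choice of $c$.}
Put $J=\lceil16/\eps\rceil$. For $h\in\mathbb N$ and a unit vector $v\in\R^n$, call
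a box $Q'\times Q''$ of order $(h,h)$ \emph{$v$-degenerate} if $|v^\top b|<2^{-h}$
for some $b\in Q''$. On such a box, $|v^\top b|\le(1+\sqrt n)2^{-h}$. By
Lemma~\ref{l:small}, the union of these boxes has measure at most $C(n)2^{-h}$. It
is also a union of boxes of order $(0,h)$, so it contains at most the fraction
$C(n)2^{-\eps h}$ of any spread set. Fix $h=h(m,n,\eps)$ so that this fraction, and
its analogue for unit vectors $u\in\R^m$, is less than $1/(2J)$. Put $c=2^{-h}$.
All boxes in the rest of this proof have order $(h,h)$. There are $O(1)$ of them.

\emph{Step 2: Choice of $T$.}
Fix a Schwartz function $\phi\ge0$ with $\phi\ge1$ on $[-1,1]$ and with
$\widehat\phi$ supported in $[-1,1]$. Fix a smooth $\chi$, supported in
$\{1/2\le|t|\le2\}$, with $\sum_\tau\chi(\tau t)=1$ for $0<|t|\le1$. Here and below,
$\tau$ runs through $1,2,4,\dots$. Define $\psi_\tau$ by
$\widehat{\psi_\tau}(t)=\widehat\phi(t/\tau)\chi(t)$. The functions $\psi_\tau$ and
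$\widehat{\psi_\tau}$ are uniformly bounded, and
$\phi(x)=\sum_\tau\tau^{-1}\psi_\tau(x/\tau)$. Put
\[
I_{Q,\tau}(X)=\int_Q\psi_\tau\Big(\frac{\theta(X)-y(\theta)}{\tau}\Big)d\lambda(\theta),
\qquad \ell=\log(2/\eta).
\]
Fix $X\in\mathcal L$. Call $Q$ \emph{heavy} if
$\lambda(F_X\cap Q)\ge\lambda(F_X)\lambda(Q)/2$. The heavy boxes contain at least
half of $F_X$, and each satisfies
\[
\frac{\eta\lambda(Q)}2\le\int_Q\phi(\theta(X)-y(\theta))\,d\lambda(\theta)
\le\sum_\tau\frac{|I_{Q,\tau}(X)|}{\tau}.
\]
For a large constant $C_1\ge2$, the terms with $\tau>C_1/\eta$ sum to at most
$\eta\lambda(Q)/4$. There are $O(\ell)$ other terms. Hence, with a constant $c_1>0$,
each heavy box has a scale $\tau=\tau(Q)\le C_1/\eta$ such that
\begin{equation}\label{reson}
|I_{Q,\tau}(X)|\ge\zeta_\tau:=c_1\eta\tau/\ell .
\end{equation}
Split $[1,C_1/\eta]$ into $J$ intervals whose endpoints have ratio
$(C_1/\eta)^{1/J}$. For one of these intervals, the heavy boxes with $\tau(Q)$ in
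it contain at least the fraction $1/(2J)$ of $F_X$. Let $T$ be $\sqrt{mn}$ times
its right endpoint. By Step 1, for every unit vector $v$ there are a box $Q$ that is
not $v$-degenerate and a scale $\tau\le C_1/\eta$ that satisfy \eqref{reson} and
\begin{equation}\label{tauT}
\sqrt{mn}\,\tau\le T\lesssim\eta^{-1/J}\tau .
\end{equation}
The same holds for every unit vector $u\in\R^m$, with the same $T$.

\emph{Step 3: Construction of $\nu$.}
Fix $Q=Q'\times Q''$ and $\tau\le C_1/\eta$ such that the set $\mathcal L_{Q,\tau}$
of all $X\in\mathcal L$ satisfying \eqref{reson} is nonempty. For $b\in Q''$ and
$x\in\R^m$, put
\[
\Psi_b(x)=\int_{Q'}\psi_\tau\big(a^\top x-y(a,b)/\tau\big)\,d\lambda(a).
\]
Write $a=(1,\tilde a)$ and $x=(x_1,\tilde x)$. For a multi-index $\alpha$, the
Fourier transform of $\partial^\alpha\Psi_b$ in the variable $x_1$ is
\[
(2\pi it)^{|\alpha|}\,\widehat{\psi_\tau}(t)
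\int_{Q'}a^\alpha e^{-2\pi ity(a,b)/\tau}e^{2\pi it\,\tilde a^\top\tilde x}\,d\tilde a .
\]
Plancherel's theorem in $x_1$ and then in $\tilde x$ gives, for $|\alpha|\le m$,
\[
\|\partial^\alpha\Psi_b\|_{L^2(\R^m)}^2
\le\int|2\pi t|^{2|\alpha|}\,|\widehat{\psi_\tau}(t)|^2\,|t|^{1-m}\,dt\lesssim1 .
\]
For $z\in\mathbb Z^m$, let $\omega(b,z)$ be the maximum of $|\Psi_b|$ on
$z+[0,1]^m$. The Sobolev inequality on unit cubes yields
$\sum_z\omega(b,z)^2\lesssim1$. Thus $\|\omega\|_H\lesssim1$ in the real Hilbert
space $H=L^2(Q''\times\mathbb Z^m)$, formed with $\lambda$ and counting measure.

Let $f_X\in H$ be the indicator function of $\{(b,z):Xb/\tau\in z+[0,1)^m\}$. For
$X\in\mathcal L_{Q,\tau}$,
\[
\langle f_X,\omega\rangle\ge\int_{Q''}|\Psi_b(Xb/\tau)|\,d\lambda(b)
\ge|I_{Q,\tau}(X)|\ge\zeta_\tau .
\]
Let $f=\int f_Z\,d\nu_{Q,\tau}(Z)$ be the point of smallest norm in the convex hull
of these functions, where $\nu_{Q,\tau}$ is a probability measure on
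$\mathcal L_{Q,\tau}$. By minimality and the Cauchy--Schwarz inequality,
\[
\langle f_X,f\rangle\ge\|f\|_H^2\ge\langle f,\omega\rangle^2/\|\omega\|_H^2
\gtrsim\zeta_\tau^2\qquad\text{for all }X\in\mathcal L_{Q,\tau}.
\]
Two points of one unit cube are at distance at most $\sqrt m$, so
\begin{equation}\label{collide}
\int\lambda\{b\in Q'':\|(X-Z)b\|\le\sqrt m\,\tau\}\,d\nu_{Q,\tau}(Z)\gtrsim\zeta_\tau^2
\qquad\text{for all }X\in\mathcal L_{Q,\tau}.
\end{equation}
Exchanging the roles of $a$ and $b$ gives measures $\nu'_{Q,\tau}$ with the
transposed property. Let $\nu$ be the average of all the $O(\ell)$ measures
$\nu_{Q,\tau}$ and $\nu'_{Q,\tau}$.

Given $X$ and $v$, take $Q$ and $\tau$ from Step 2. Every $b\in Q''$ satisfies
$|v^\top b|\ge c$. By \eqref{tauT} and \eqref{collide}, the first integral in
\eqref{predict} is at least a constant times
\[
\ell^{-1}\zeta_\tau^2\gtrsim\ell^{-3}\eta^{2+2/J}T^2\gtrsim\eta^{2+\eps/4}T^2 .
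\]
The second integral is bounded in the same way.
\end{proof}

The last lemma builds an approximation of $X$ from three independent samples of
$\nu$. Each sample contributes a factor $R^2$, which is the origin of the
exponent $6$.

\begin{lemma}\label{l:B}
Let $c\in(0,1]$. For every finitely supported probability measure $\nu$ on
$\R^{m\times n}$, there is a probability measure $\mu$ with the following property.
If $X$ satisfies \eqref{predict} for some $T\ge1$, some $\xi\in(0,1]$, and all unit
vectors $u,v$, then there is an $R\ge1$ with
\[
\mu(B(X,R))\gtrsim\Big(\frac{\xi R^2}{\log(2/\xi)}\Big)^3 .
\]
\end{lemma}
\begin{proof}
Take $Z_0,Z_1,Z_2$ with law $\nu$, and take $a$ and $b$ uniformly in the balls of
radii $\sqrt m+1$ and $\sqrt n+1$ about the origin, all independently. Let $\mu$ be
the average of the laws of $Z_0$ and
\[
Z_*=Z_0+\frac{(Z_1-Z_0)b\;a^\top(Z_2-Z_0)}{a^\top(Z_1-Z_0)b},
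\]
where $Z_*=Z_0$ if the denominator vanishes.

\emph{Step 1: Choice of the radius.}
Put $\ell=\log(2/\xi)$ and $q(Z)=\max\{T,\sigma_2(X-Z)\}$. We have
\begin{equation}\label{grow}
1\ge V_r(X-Z)\ge(r/T)^2\,V_T(X-Z)\qquad\text{for }T\le r\le q(Z).
\end{equation}
Indeed, if $r>T$, the first two factors of $V_T$ grow by exactly $r/T$ and the
others do not decrease.

For a unit vector $v$, let $A_v$ be the set of $Z$ for which some $b_0\in\Theta_n$
satisfies $|v^\top b_0|\ge c$ and $\|(X-Z)b_0\|\le T$. By \eqref{predict} and
Lemma~\ref{l:small},
\[
\int_{A_v}V_T(X-Z)\,d\nu(Z)\ge c_2\xi T^2
\]
with a constant $c_2>0$. By \eqref{grow} with $r=q(Z)$, the matrices with
$q(Z)^2>2/(c_2\xi)$ contribute at most $c_2\xi T^2/2$. The remaining values of $q$
lie in $O(\ell)$ dyadic intervals. So there is an $r_v\in\{T,2T,4T,\dots\}$ with
\begin{equation}\label{rv}
\int_{A_v\cap\{r_v\le q<2r_v\}}V_T(X-Z)\,d\nu(Z)\gtrsim\xi T^2/\ell .
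\end{equation}
Define $A'_u$ and $r'_u$ likewise from the second line of \eqref{predict}. Let $r$
be the smallest of all the numbers $r_v$ and $r'_u$, and put $p=\xi r^2/\ell$.
Combining \eqref{grow} and \eqref{rv}, we obtain, for all $u$ and $v$,
\begin{equation}\label{three}
\int_{A_v}V_r(X-Z)\,d\nu\gtrsim p,\qquad
\int_{A'_u}V_r(X-Z)\,d\nu\gtrsim p,\qquad
\nu\{Z:\sigma_2(X-Z)\le2r\}\gtrsim p .
\end{equation}
The last bound uses a vector at which the minimum $r$ is attained. It also shows
that $p\lesssim1$.

\emph{Step 2: Predicting one column and one row combination.}
Let $Z\in A_v$, with $b_0$ as above. Consider the vectors $x$ whose coordinates in a
basis of right singular vectors of $X-Z$ satisfy
\[
|x_i|\le\frac{c}{2\sqrt n}\min\{1,r/\sigma_i(X-Z)\},\qquad i=1,\dots,n .
\]
They fill a volume $\gtrsim V_r(X-Z)$, and they satisfy $\|x\|\le c/2$ and
$\|(X-Z)x\|\le r$. Considering $b=b_0+x$ and using \eqref{three}, we get the first
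of the bounds
\begin{equation}\label{guess}
\begin{aligned}
\mathrm P\big[\,|v^\top b|\ge c/2,\ \|(X-Z_1)b\|\le2r\,\big]&\gtrsim p,\\
\mathrm P\big[\,|u^\top a|\ge c/2,\ \|a^\top(X-Z_2)\|\le2r\,\big]&\gtrsim p.
\end{aligned}
\end{equation}
The second follows by symmetry. Both hold uniformly in $u$ and $v$.

\emph{Step 3: Cross approximation.}
By \eqref{three}, the event $\sigma_2(X-Z_0)\le2r$ has probability $\gtrsim p$.
Condition on such a $Z_0$, and write $X-Z_0=\sigma uv^\top+O(r)$ with unit vectors
$u,v$ and $\sigma=\sigma_1(X-Z_0)$. Let $C_2$ be a large constant. If
$\sigma\le C_2r$, then $Z_0=X+O(r)$.

Suppose that $\sigma>C_2r$. By independence, both events in \eqref{guess} occur for
these $u,v$ with conditional probability $\gtrsim p^2$. When they do, the number
$w=(a^\top u)(v^\top b)$ satisfies $c^2/4\le|w|\lesssim1$, and
\[
(Z_1-Z_0)b=\sigma(v^\top b)u+O(r),\qquad
a^\top(Z_2-Z_0)=\sigma(a^\top u)v^\top+O(r).
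\]
The constants in these two error terms do not depend on $C_2$. For $C_2$ large
enough, it follows that
\[
Z_*-Z_0=\frac{\sigma^2w\,uv^\top+O(\sigma r)}{\sigma w+O(r)}=\sigma uv^\top+O(r),
\]
and so $Z_*=X+O(r)$. Since $p\lesssim1$, the two cases together give
$\mu(B(X,R))\gtrsim p^3$ for $R=C_3r$ with a constant $C_3\ge1$.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{p:conv}}\label{s:conv}

Identify $\R^{k+1}$ with a subspace of $\R^{m\times n}$.

To prove i), put $C_I=\{\sum_{l\in I}x_l2^{-l}:x_l\in\{0,1\}\}$ for
$I\subseteq\mathbb N$, so that $C_I+C_{\mathbb N\setminus I}=[0,1]$. Each face of the
cube $[-1/2,1/2]^{k+1}$ has the form $w+[0,1]^k$, where $[0,1]^k$ lies in a
coordinate hyperplane. Let $\U$ be the union, over all faces, of the sets $w+C_I^k$
and $-C_{\mathbb N\setminus I}^k$, with both products placed in that hyperplane.
Then $\U-\U$ contains the boundary of the cube. It therefore contains a nonzero
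element of the kernel of any $k$ functionals. The set $C_I^k$ is covered by
$2^{k|I\cap[1,l]|}$ cubes of side $2^{-l}$. If $I$ consists of the even numbers,
then $\udimB(\U)\le k/2$. If $I$ and its complement both have lower density zero,
then $\ldimMB(\U)=0$.

To prove ii), we construct outcomes that are consistent with two elements of $\U$.
Let $E\subseteq\R^2$ be the set from i) for $k=1$ with $\udimB(E)\le1/2$. Put
$\U=E\times\R^{k-1}$, so that $\udimMB(\U)\le k-1/2$. Write the $j$-th functional as
$(z,x)\mapsto p_j(z)+q_j(x)$. Answer $0$ as long as $q_1,\dots,q_j$ are linearly
independent. At some first step $j\le k$, we have $q_j=\sum_{t<j}c_tq_t$. Choose
distinct $z,z'\in E$ on which $p_j-\sum_{t<j}c_tp_t$ takes the same value, and answer
with this value. The consistent points above $z$ and $z'$ now form two parallel
affine spaces of dimension $k-j$.

Continue to answer $0$ while the functionals are nonconstant on the current two
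spaces. If this lasts until the end, a point of each space survives. Otherwise, at
the first constant functional, answer with its value on the space above $z$. The
dimension of that space then exceeds the number of remaining measurements, so we can
keep a line in it consistent.

For the second set, take a dense $G_\delta$ set $\U\subseteq\R^{m\times n}$ of
Hausdorff dimension zero. Suppose that $\U$ is comeager in an affine space of
dimension at least $2$. By the Kuratowski--Ulam theorem, every functional has a level
set in that space in which $\U$ is comeager. So, after $k<mn$ suitable answers,
$\U$ is comeager in a consistent affine space of dimension at least $1$.

To prove iii), put $\delta_l=2^{-l}$ and $r_l=\delta_l^{1-s/k}$. Let $\mathcal N_l$
be a maximal $\delta_l$-separated subset of the sphere of radius $r_l$ about the
origin in $\R^{k+1}$, and let $\U=\{0\}\cup\bigcup_l\mathcal N_l$. The number of
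balls of radius $\delta$ needed to cover $\U$ is at most a constant times
\[
1+\sum_{\delta_l\ge\delta}\delta_l^{-s}+\sum_{\delta_l<\delta\le r_l}(r_l/\delta)^k
\lesssim\delta^{-s}.
\]
Thus $\udimB(\U)\le s$. If a scheme satisfies \eqref{robust}, then $g(0)=0$. The $k$
functionals it uses for $y=0$ vanish on a line through the origin in $\R^{k+1}$.
Some $X_l\in\mathcal N_l$ is within $\delta_l$ of this line, so
$e(X_l,0)\le C'\delta_l$ with $C'$ independent of $l$. Now \eqref{robust} gives
$r_l\le C(C'\delta_l)^\beta$ for all $l$, and hence $\beta\le1-s/k$.\qed

\begin{thebibliography}{99}\small
\bibitem{RKSB} E. Riegler, G. Koliander, D. Stotz, and H. B\"olcskei, Completion of
matrices with low description complexity, arXiv preprint, March 2023.
\bibitem{SYC} T. Sauer, J. A. Yorke, and M. Casdagli, Embedology,
\emph{J. Stat. Phys.} 65 (1991).
\bibitem{HK} B. R. Hunt and V. Yu. Kaloshin, Regularity of embeddings of
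infinite-dimensional fractal sets into finite-dimensional spaces,
\emph{Nonlinearity} 12 (1999).
\bibitem{RS} E. Rossi and P. Shmerkin, H\"older coverings of sets of small
dimension, arXiv:1702.01130.
\bibitem{ABDKR} G. Alberti, H. B\"olcskei, C. De Lellis, G. Koliander, and
E. Riegler, Lossless analog compression, \emph{IEEE Trans. Inf. Theory} 65 (2019).
\bibitem{BGS20} K. Bara\'nski, Y. Gutman, and A. \'Spiewak, A probabilistic Takens
theorem, \emph{Nonlinearity} 33 (2020).
\bibitem{BGS23} K. Bara\'nski, Y. Gutman, and A. \'Spiewak, Regularity of
almost-surely injective projections in Euclidean spaces, arXiv:2301.11918.
\bibitem{Ta} E. Tasso, Besicovitch--Federer projection theorem for measures,
arXiv:2511.12636.
\bibitem{GGU} F. Gesmundo, A. Grosdos, and A. Uschmajew, Identifiability through
special linear measurements, arXiv:2505.24328.
\bibitem{IPW} P. Indyk, E. Price, and D. P. Woodruff, On the power of adaptivity in
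sparse recovery, arXiv:1110.3850.
\bibitem{ACD} E. Arias-Castro, E. J. Cand\`es, and M. Davenport, On the fundamental
limits of adaptive sensing, arXiv:1111.4646.
\bibitem{KNU} D. Krieg, E. Novak, and M. Ullrich, How many continuous measurements
are needed to learn a vector?, arXiv:2412.06468.
\bibitem{No} E. Novak, On the power of adaption, \emph{J. Complexity} 12 (1996).
\bibitem{Fa} K. Falconer, \emph{Fractal Geometry}, 3rd ed., Wiley, 2014.
\bibitem{Ob} D. M. Oberlin, Restricted Radon transforms and unions of hyperplanes,
\emph{Rev. Mat. Iberoam.} 22 (2006).
\bibitem{DOV} D. D\c{a}browski, T. Orponen, and M. Villa, Integrability of
orthogonal projections, and applications to Furstenberg sets, arXiv:2107.04471.
\bibitem{Wo} T. Wolff, An improved bound for Kakeya type maximal functions,
\emph{Rev. Mat. Iberoam.} 11 (1995).
\bibitem{BG} J. Bourgain and L. Guth, Bounds on oscillatory integral operators based
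on multilinear estimates, \emph{Geom. Funct. Anal.} 21 (2011).
\bibitem{GGR} P. Gopalan, V. Guruswami, and P. Raghavendra, List decoding tensor
products and interleaved codes, \emph{SIAM J. Comput.} 40 (2011).
\bibitem{GTZ} S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, A theory of
pseudoskeleton approximations, \emph{Linear Algebra Appl.} 261 (1997).
\end{thebibliography}
\end{document}
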